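# Mass Volume Curves without Gaussian Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mass Volume (MV) curve measures how well a scoring function ranks observations by degree of abnormality. Clémençon and Thomas (2018) proved that the smoothed bootstrap estimates the law of the maximal deviation of the empirical MV curve at the rate of a kernel density estimator. Their proof goes through strong approximations of the quantile process and the theory of Gaussian suprema. We give a short proof that uses neither. The original and bootstrap statistics are written as functions of the same uniform order statistics, and their laws are compared by translating these order statistics. The same rate follows under weaker assumptions. We also give a short proof of the generalization bound for the A-Rank algorithm, and improve it.

## 1 Introduction

When equipment is monitored or transactions are screened, observations must often be ranked from the most suspicious to the least, without labels. A scoring function provides such a ranking, and its *Mass Volume curve* plots the volume of its level sets against their probability. Clémençon and Thomas (2018), hereafter CT, developed the statistical theory of this criterion. Their Theorem 2, whose proof takes up most of their appendix, gives an almost sure rate for the smoothed bootstrap used to build confidence bands around the curve. This is the theorem we set out to prove simply.

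The benefit of smoothing when bootstrapping quantiles was studied by Falk and Reiss (1989) and Hall et al. (1989), and for ROC curves by Bertail et al. (2008). For MV curves, the proof in CT is the only one we know. It couples the original and bootstrap processes with Brownian bridges (Csörgő and Révész, 1978). It then compares two Gaussian suprema through bounds on their densities (Tsirel'son, 1976; Pitt and Tran, 1979). It also needs the uniform consistency of the kernel estimator and of its derivative (Giné and Guillou, 2002), and involves eleven lemmas.

We compare the two statistics directly, at a fixed sample size. Adding a constant to a block of consecutive uniform order statistics changes only two factors of their joint density. This yields an anti-concentration inequality that replaces the whole Gaussian part of the argument. The only probabilistic estimates we quote for this theorem are the Dvoretzky–Kiefer–Wolfowitz and Bernstein inequalities.

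Section 2 fixes the notation, and Section 3 states the bootstrap theorem and the inequality behind it. Section 4 treats the other principal result of CT, the performance bound for the A-Rank algorithm (their Theorem 4). The proofs are gathered in the Appendix.

Several ideas are borrowed. The reduction to uniform order statistics is classical (Reiss, 1989). Studying the law of a supremum along translations is the idea of Ylvisaker (1968) and of the fibering method of Davydov and Lifshits (1985). Deng and Zhang (2020) analyze the bootstrap without a Gaussian limit for maxima of sums, by other means. Our Lemma 2 is a routine estimate that corresponds to Lemma 5 of CT and is proved here from scratch. Section 4 uses the excess mass argument of Polonik (1995, 1997) and Scott and Nowak (2006); that excess mass behaves well under unions was exploited by Goix et al. (2015).

## 2 Background and Preliminaries

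### 2.1 Framework and Notations

Let $X,X_1,X_2,\dots$ be i.i.d. in $\mathcal X\subset\mathbb R^d$, with law $F$ and density $f$ with respect to Lebesgue measure $\lambda$. A *scoring function* is an integrable map $s:\mathcal X\to\mathbb R_+$. Put
$$\alpha_s(t)=\mathbb P\{s(X)\ge t\},\qquad \widehat\alpha_s(t)=\frac1n\sum_{i=1}^n\mathbb I\{s(X_i)\ge t\},\qquad \lambda_s(t)=\lambda\{s\ge t\}.$$
For a nonincreasing function $G$, let $G^{-1}(\alpha)=\inf\{t:G(t)\le\alpha\}$. The true and empirical MV curves of $s$ are
$$\mathrm{MV}_s=\lambda_s\circ\alpha_s^{-1},\qquad \widehat{\mathrm{MV}}_s=\lambda_s\circ\widehat\alpha_s^{-1}.$$
We write $\|Y\|_r=(\mathbb E|Y|^r)^{1/r}$. The letters $C,c$ denote positive constants that do not depend on $n$.

We use Bernstein's inequality in the following form. If the $Y_i$ are i.i.d. and centered, with $|Y_i|\le B$ and $\mathbb EY_i^2\le B$, then
$$\mathbb P\Big\{\Big|\frac1n\sum_{i=1}^nY_i\Big|>z\Big\}\le2e^{-nz^2/(3B)},\qquad 0<z\le1.\tag{1}$$

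### 2.2 Uniform Order Statistics

Fix $\varepsilon\in(0,1/2]$ and set
$$I=[\varepsilon,1-\varepsilon],\quad J=[\varepsilon/2,1-\varepsilon/2],\quad p=\lfloor n\varepsilon\rfloor+1,\quad q=\lfloor n(1-\varepsilon)\rfloor+1.$$
Let $V_1<\dots<V_n$ be the order statistics of $n$ independent uniform variables on $(0,1)$, and let $V=(V_p,\dots,V_q)$.

For a real vector $x=(x_p,\dots,x_q)$ and $\alpha\in I$, write $x(\alpha)=x_{\lfloor n\alpha\rfloor+1}$. For $u\in\mathbb R$, the vector $x+u$ is obtained by adding $u$ to every coordinate. Given a function $g$, define
$$D(x)=\sup_{\alpha\in I}|x(\alpha)-\alpha|,\qquad T_g(x)=\sup_{\alpha\in I}|g(x(\alpha))-g(\alpha)|.$$

The variable $D(V)$ is at most $\max_k\max\{|V_k-\frac{k-1}n|,|V_k-\frac kn|\}$, which is the Kolmogorov–Smirnov statistic of the uniform sample. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) bounds the probability that this statistic exceeds $z$ by $2e^{-2nz^2}$. Hence
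$$\mathbb P\{D(V)>z\}\le2e^{-2nz^2}\quad\text{and, by integration,}\quad\|D(V)\|_2\le n^{-1/2}.\tag{2}$$

## 3 Confidence Regions for the MV Curve

### 3.1 Bootstrap Consistency

Fix a scoring function $s$, a kernel $K$ and bandwidths $h_n>0$. Define
$$\widetilde f_s(t)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{s(X_i)-t}{h_n}\Big),\qquad\widetilde\alpha_s(t)=\int_t^\infty\widetilde f_s,\qquad\widetilde{\mathrm{MV}}_s=\lambda_s\circ\widetilde\alpha_s^{-1}.$$
Let $\mathbb P^*$ be the conditional probability given the data. Under $\mathbb P^*$, draw $n$ independent scores with density $\widetilde f_s$, and let $\mathrm{MV}_s^{Boot}$ be the empirical MV curve computed from them. The two fluctuation processes are
$$r_n=\sqrt n\,(\widehat{\mathrm{MV}}_s-\mathrm{MV}_s),\qquad r_n^*=\sqrt n\,(\mathrm{MV}_s^{Boot}-\widetilde{\mathrm{MV}}_s).$$
We make the following assumptions.

- **(A1)** $s(X)$ has a density $f_s$ of class $\mathcal C^2$ on $\mathbb R$, positive on a bounded interval $(a,b)$ and zero elsewhere.
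- **(A2)** $\lambda_s$ is of class $\mathcal C^2$ on $(a,b)$.
- **(B1)** $K$ is a Lipschitz probability density with compact support and mean zero.
- **(B2)** $h_n\to0$ and $nh_n/\log(1/h_n)\to\infty$.

**Theorem 1** (Asymptotic validity). *Assume (A1), (A2), (B1) and (B2). Let $\varepsilon\in(0,1/2]$, and suppose that $f$ is bounded or that $\varepsilon<1/2$. Then, almost surely,*
$$\sup_{t\in\mathbb R}\Big|\mathbb P^*\Big\{\sup_I|r_n^*|\le t\Big\}-\mathbb P\Big\{\sup_I|r_n|\le t\Big\}\Big|=O(w_n),\qquad w_n=\sqrt{\frac{\log(1/h_n)}{nh_n}}+h_n^2.\tag{3}$$

**Remark 1** (On the assumptions). Our four assumptions follow from those of Theorem 2 in CT. In particular, their kernel has a bounded derivative. We do not need their tail condition on $F_s(1-F_s)|f_s'|/f_s^2$, where $F_s=1-\alpha_s$, nor the third derivative of $f_s$. We also drop the conditions $nh_n^3/\log(1/h_n)\to\infty$ and $\log(1/h_n)/\log\log n\to\infty$. For $\varepsilon>1/2$, the interval $I$ is empty.

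**Remark 2** (Boundedness of $f$). CT introduce the boundedness of $f$ in their Section 2.2. They do not repeat it in their Theorem 2, but their proof uses it (see their Lemma 10). Our main argument treats this case. Appendix B.2 is a supplement that removes the assumption for $\varepsilon<1/2$ and shows that it cannot be dropped for $\varepsilon=1/2$.

### 3.2 A Stability Inequality

Both suprema in (3) have the law of $\sqrt n\,T_g(V)$, for two different curves $g$. The next result says that this law depends on $g'$ in a Lipschitz manner, uniformly in $n$, up to an exponentially small term. For nondecreasing $g,\tilde g:(0,1)\to[0,\infty]$, finite and of class $\mathcal C^1$ on $J$, put
$$\Delta_n(g,\tilde g)=\sup_{t\in\mathbb R}\big|\mathbb P\{T_g(V)\le t\}-\mathbb P\{T_{\tilde g}(V)\le t\}\big|.$$

**Proposition 1** (Stability). *Let $n\varepsilon\ge4$. If $g',\tilde g'\ge m>0$ and $|g'-\tilde g'|\le\eta$ on $J$, then*
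$$\Delta_n(g,\tilde g)\le\frac{4\eta}{m\sqrt\varepsilon}+2e^{-n\varepsilon^2/2}.$$

Proposition 1 and Theorem 1 are proved in Appendices A.1 and A.2.

## 4 The A-Rank Algorithm

We now turn to learning a scoring function. This section is independent of the previous one. Fix $\varepsilon,\delta\in(0,1)$ and a class $\mathcal G$ of sets of finite volume. For $\alpha\in(0,1)$, put
$$Q^*(\alpha)=\alpha_f^{-1}(\alpha),\qquad\Omega_\alpha^*=\{f\ge Q^*(\alpha)\},\qquad\mathrm{MV}^*(\alpha)=\lambda(\Omega_\alpha^*).$$
At $\alpha=0$, the set $\Omega_0^*$ is null and $\mathrm{MV}^*(0)=0$. The following assumptions are among those of Theorem 4 in CT.

- **(C1)** $f(X)$ has no atoms, so that $F(\Omega^*_\alpha)=\alpha$ and $Q^*(\alpha)>0$.
- **(C2)** $\Omega_\alpha^*\in\mathcal G$ for all $\alpha\in[0,1-\varepsilon]$.
- **(C3)** $\mathcal R_n=\mathbb E\sup_{\Omega\in\mathcal G}|n^{-1}\sum_i\epsilon_i\mathbb I\{X_i\in\Omega\}|\le Cn^{-1/2}$, where the $\epsilon_i$ are independent symmetric signs, independent of the data.
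- **(C4)** For some $\gamma\ge0$ and all small $t>0$, $\sup_{z>0}\lambda\{|f-z|\le t\}\le Ct^\gamma$.

Let $\widehat F$ be the empirical measure and $\phi=2\mathcal R_n+\sqrt{\log(1/\delta)/(2n)}$. As in CT, let $\widehat\Omega_\alpha$ minimize $\lambda(\Omega)$ over $\Omega\in\mathcal G$ subject to $\widehat F(\Omega)\ge\alpha-\phi$.

Given a tolerance $\tau$, the algorithm starts from $[0,1-\varepsilon]$. It recursively halves every interval $[\alpha,\beta]$ for which $\lambda(\widehat\Omega_\beta)-\lambda(\widehat\Omega_\alpha)>\tau$, stopping at depth $\lfloor\log_2n\rfloor+1$. With the resulting breakpoints $0=\alpha_0<\dots<\alpha_M=1-\varepsilon$, it returns
$$\hat s=\sum_{k=0}^M\mathbb I_{\widetilde\Omega_k},\qquad\widetilde\Omega_k=\bigcup_{j\le k}\widehat\Omega_{\alpha_j}.$$

**Theorem 2** (Performance bound). *Assume (C1)–(C4), and let $\tau=\tau_n$ be bounded with $\sqrt n\,\tau\to\infty$. For each large $n$, with probability at least $1-\delta$, we have $\bar\alpha:=F(\widetilde\Omega_M)\ge1-\varepsilon-2\phi$ and*
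$$\sup_{\alpha\in[0,1-\varepsilon],\ \alpha<\bar\alpha}\{\mathrm{MV}_{\hat s}(\alpha)-\mathrm{MV}^*(\alpha)\}\le C\Big(\tau+(\sqrt n\,\tau)^{-\gamma/(1+\gamma)}\Big).$$

The tolerance $\tau\asymp n^{-\gamma/(4+4\gamma)}$ chosen in the proof of CT gives their rate $n^{-\gamma/(4+4\gamma)}$. The choice $\tau=n^{-\gamma/(2+4\gamma)}$ gives the rate $n^{-\gamma/(2+4\gamma)}$, which is faster for every $\gamma>0$.

**Remark 3** (The right endpoint). The restriction $\alpha<\bar\alpha$ is not written in CT, but their proof uses a formula for $\mathrm{MV}_{\hat s}$ that holds only in this range. The restriction is necessary. If $\mathcal G=\{\Omega_\alpha^*:0\le\alpha\le1-\varepsilon\}$, then $\bar\alpha\le1-\varepsilon$ and $\mathrm{MV}_{\hat s}(1-\varepsilon)=\lambda(\mathcal X)>\mathrm{MV}^*(1-\varepsilon)$. To cover all of $[0,1-\varepsilon]$, run the algorithm and assume (C2) with $\varepsilon/2$ in place of $\varepsilon$.

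## 5 Conclusion

The error of the smoothed bootstrap for an MV curve is controlled by the uniform error in the slope of the resampled curve. Proposition 1 shows this without identifying a limit law, and it does not depend on how the resampling distribution was built. For the A-Rank algorithm, summing the excess mass errors before applying (C4) shortens the analysis and improves the rate.

## Appendix A. Proofs

### A.1 Stability: Proof of Proposition 1

We first show that a set which is thin in the direction $(1,\dots,1)$ has small probability.

**Lemma 1** (Translation inequality). *Let $n\varepsilon\ge4$, let $E\subset\mathbb R^{q-p+1}$ be a Borel set and let $\sigma\in\{-1,1\}$. Denote by $\ell(y)$ the Lebesgue measure of $\{u\ge0:y-\sigma u\in E\}$. Then*
$$\mathbb P\{V\in E\}\le2\sqrt{n/\varepsilon}\;\|\ell(V)\|_2.$$

*Proof.* Put $i=p-1$ and $j=n-q$. Both $i-1$ and $j-1$ are at least $n\varepsilon-2\ge n\varepsilon/2$. The density of $V$ is
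$$\psi(x)=\frac{n!}{i!\,j!}\,x_p^{\,i}(1-x_q)^j\;\mathbb I\{0<x_p<\dots<x_q<1\}.$$
Translation preserves the order of the coordinates. Thus $u\mapsto\psi(x+u)$ is a compactly supported $\mathcal C^1$ function with derivative $(S\psi)(x+u)$, where
$$S(x)=\frac i{x_p}-\frac j{1-x_q}$$
and $S\psi=0$ wherever $\psi=0$.

The integral of $x_p^k(1-x_q)^l$ over $\{0<x_p<\dots<x_q<1\}$ equals $k!\,l!/(k+l+q-p+1)!$. Expanding the square therefore gives
$$\mathbb E\,S(V)^2=n(n-1)\Big(\frac i{i-1}-2+\frac j{j-1}\Big)=n(n-1)\Big(\frac1{i-1}+\frac1{j-1}\Big)\le\frac{4n}\varepsilon.$$

Now integrate the inequality $\psi(x)\le\int_0^\infty(|S|\psi)(x+\sigma u)\,du$ over $x\in E$, and substitute $y=x+\sigma u$. This gives $\mathbb P\{V\in E\}\le\mathbb E[\,|S(V)|\,\ell(V)]$. The Cauchy–Schwarz inequality concludes the proof. ∎

*Proof of Proposition 1.* It suffices to consider $t\ge0$. For $\sigma=\pm1$, let
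$$E_\sigma=\Big\{x:\ D(x)\le\varepsilon/2,\quad T_g(x)\le t<\sup_{\alpha\in I}\sigma\big(\tilde g(x(\alpha))-\tilde g(\alpha)\big)\Big\}.$$
By (2),
$$\mathbb P\{T_g(V)\le t\}-\mathbb P\{T_{\tilde g}(V)\le t\}\le\mathbb P\{V\in E_1\}+\mathbb P\{V\in E_{-1}\}+2e^{-n\varepsilon^2/2}.\tag{4}$$

Fix $y$. We bound the diameter of $\{u\ge0:y-u\in E_1\}$. Take two elements $u_1>u_2$ of this set, and put $x=y-u_1$ and $v=u_1-u_2$. Both $x$ and $x+v$ lie in $E_1$. So there is $\alpha\in I$ such that, with $z=x(\alpha)$,
$$g(z+v)-g(\alpha)\le t<\tilde g(z)-\tilde g(\alpha).\tag{5}$$
Since $t\ge0$, we have $\alpha<z<z+v\le y(\alpha)\le\alpha+D(y)$. Also $[\alpha,z+v]\subset J$, because $D(x+v)\le\varepsilon/2$. Subtracting $g(z)-g(\alpha)$ in (5) gives
$$g(z+v)-g(z)<\int_\alpha^z(\tilde g'-g')\le\eta D(y).\tag{6}$$
The left side is at least $mv$. Hence $\ell(y)\le\eta D(y)/m$, and Lemma 1 and (2) yield
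$$\mathbb P\{V\in E_1\}\le\frac{2\eta}{m\sqrt\varepsilon}.$$

The case of $E_{-1}$ is the mirror image. There $x=y+u_1$, the points are ordered as $\alpha-D(y)\le z-v<z<\alpha$, and (6) reads $g(z)-g(z-v)<\eta D(y)$. The same bound follows. Insert both bounds in (4), then exchange $g$ and $\tilde g$. ∎

### A.2 Bootstrap Consistency: Proof of Theorem 1

We need one estimate on kernel smoothing, which is proved in Appendix B.1.

**Lemma 2** (Slope of the smoothed curve). *Assume (A1), (A2), (B1) and (B2). Almost surely, $\widetilde{\mathrm{MV}}_s$ is of class $\mathcal C^1$ on $J$ for large $n$, and*
$$\eta_n:=\sup_J\big|\widetilde{\mathrm{MV}}_s'-\mathrm{MV}_s'\big|=O(w_n).$$

*Proof of Theorem 1.* The quantity $\widehat\alpha_s^{-1}(\alpha)$ is the $(\lfloor n\alpha\rfloor+1)$-th largest score. The scores, sorted in decreasing order, have the joint law of $\alpha_s^{-1}(V_1),\dots,\alpha_s^{-1}(V_n)$. The same holds under $\mathbb P^*$ for the bootstrap scores, with $\widetilde\alpha_s$ in place of $\alpha_s$.

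Fix the data, and put $g=\mathrm{MV}_s$ and $\tilde g=\widetilde{\mathrm{MV}}_s$. The two laws compared in (3) are then those of $\sqrt n\,T_g(V)$ and $\sqrt n\,T_{\tilde g}(V)$. So the left side of (3) equals $\Delta_n(g,\tilde g)$.

Suppose that $f$ is bounded. For $\alpha<\beta$, the set $\{\alpha_s^{-1}(\beta)\le s<\alpha_s^{-1}(\alpha)\}$ has probability $\beta-\alpha$ and volume $g(\beta)-g(\alpha)$. Hence $g'\ge1/\|f\|_\infty$. By Lemma 2, almost surely $\tilde g'\ge1/(2\|f\|_\infty)$ on $J$ for large $n$. Proposition 1 then gives
$$\Delta_n(g,\tilde g)\le\frac{8\|f\|_\infty}{\sqrt\varepsilon}\,\eta_n+2e^{-n\varepsilon^2/2}=O(w_n).$$
The extension to unbounded $f$ is in Appendix B.2. ∎

### A.3 A-Rank Algorithm: Proof of Theorem 2

The variable $\sup_{\mathcal G}|\widehat F-F|$ has mean at most $2\mathcal R_n$, by symmetrization. By the bounded differences inequality, it exceeds its mean by more than $z$ with probability at most $e^{-2nz^2}$. We may thus work on the event $\sup_{\mathcal G}|\widehat F-F|\le\phi$, which has probability at least $1-\delta$.

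Put $L=1/Q^*(1-\varepsilon)$. Since $f\ge1/L$ on $\Omega_{1-\varepsilon}^*$, the curve $\mathrm{MV}^*$ is $L$-Lipschitz on $[0,1-\varepsilon]$. Note also that $\phi=O(n^{-1/2})=o(\tau)$.

**First step: one level.** For $\alpha\le1-\varepsilon$, the set $\Omega_\alpha^*$ satisfies the empirical constraint. Hence
$$\lambda(\widehat\Omega_\alpha)\le\mathrm{MV}^*(\alpha),\qquad F(\widehat\Omega_\alpha)\ge\alpha-2\phi.$$
In particular, $\widehat\Omega_0$ is null and $\bar\alpha\ge1-\varepsilon-2\phi$. For $\alpha>0$, subtracting the integral of $f-Q^*(\alpha)$ over $\widehat\Omega_\alpha$ from its integral over $\Omega^*_\alpha$ gives
$$\int_{\widehat\Omega_\alpha\triangle\Omega_\alpha^*}|f-Q^*(\alpha)|\,d\lambda+Q^*(\alpha)\big(\mathrm{MV}^*(\alpha)-\lambda(\widehat\Omega_\alpha)\big)=\alpha-F(\widehat\Omega_\alpha)\le2\phi.\tag{7}$$
Both terms on the left are nonnegative, so each is at most $2\phi$. Thus $0\le\mathrm{MV}^*(\alpha)-\lambda(\widehat\Omega_\alpha)\le2L\phi$.

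**Second step: the subdivision.** If $[\alpha,\beta]$ is split, then $\tau<L(\beta-\alpha)+2L\phi$. For large $n$, every terminal interval therefore has length at least $c\tau$, so $M\le C/\tau$. A terminal interval either fails the splitting test or has length below $1/n$. Consequently,
$$\mathrm{MV}^*(\alpha_k)-\mathrm{MV}^*(\alpha_{k-1})\le\max\{\tau+2L\phi,\ L/n\}\le C\tau.\tag{8}$$

**Third step: the unions.** Let $k\ge1$ and let $t>0$ be small. By (C4), the part of $\widetilde\Omega_k\setminus\Omega_{\alpha_k}^*$ where $f\ge Q^*(\alpha_k)-t$ has volume at most $Ct^\gamma$. As $Q^*$ is nonincreasing, the rest is covered, up to a null set, by the sets $\widehat\Omega_{\alpha_j}\cap\{f<Q^*(\alpha_j)-t\}$ with $1\le j\le k$. By (7), each of these has volume at most $2\phi/t$. Hence
$$\lambda(\widetilde\Omega_k)\le\mathrm{MV}^*(\alpha_k)+Ct^\gamma+2M\phi/t.\tag{9}$$

Finally, take $\alpha\in[0,1-\varepsilon]$ with $\alpha<\bar\alpha$, and let $k\ge1$ be the least index with $F(\widetilde\Omega_k)>\alpha$. Then $\mathrm{MV}_{\hat s}(\alpha)=\lambda(\widetilde\Omega_k)$ and $\alpha\ge F(\widetilde\Omega_{k-1})\ge\alpha_{k-1}-2\phi$. By (8), (9) and the Lipschitz property,
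$$\mathrm{MV}_{\hat s}(\alpha)-\mathrm{MV}^*(\alpha)\le C\Big(\tau+t^\gamma+\frac1{t\sqrt n\,\tau}\Big).$$
Choose $t=(\sqrt n\,\tau)^{-1/(1+\gamma)}$. ∎

## Appendix B. Technical Results

### B.1 Proof of Lemma 2

**First step: the density.** Let $\delta_n=\sqrt{\log n/(nh_n)}$. If $h_n\le n^{-1/6}$, then $\log n\le6\log(1/h_n)$. Otherwise $\delta_n\le n^{-5/12}\sqrt{\log n}\le Ch_n^2$. In both cases $\delta_n\le Cw_n$, and $w_n\to0$ by (B2).

Taylor's formula and (B1) give $\|\mathbb E\widetilde f_s-f_s\|_\infty\le Ch_n^2$. For fixed $t$, the variable $\widetilde f_s(t)-\mathbb E\widetilde f_s(t)$ is an average to which (1) applies with $B=C/h_n$. For a large enough constant $C_0$ and all large $n$,
$$\sup_t\,\mathbb P\big\{|\widetilde f_s(t)-\mathbb E\widetilde f_s(t)|>C_0\delta_n\big\}\le2n^{-5}.$$

The function $\widetilde f_s-\mathbb E\widetilde f_s$ vanishes outside a fixed bounded interval, and its Lipschitz constant is at most $C/h_n^2\le Cn^2$. Its sup norm is thus within $C/n=O(\delta_n)$ of its largest absolute value on a grid of $O(n^3)$ points. The union bound and the Borel–Cantelli lemma give
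$$e_n:=\|\widetilde f_s-f_s\|_\infty=O(w_n)\quad\text{almost surely.}$$
As the supports lie in a fixed bounded interval, also $\|\widetilde\alpha_s-\alpha_s\|_\infty\le Ce_n$.

**Second step: the slope.** The interval $A=\alpha_s^{-1}([\varepsilon/4,1-\varepsilon/4])$ is a compact subset of $(a,b)$. Almost surely, for large $n$, we have $f_s,\widetilde f_s\ge c$ on $A$ and $\|\widetilde\alpha_s-\alpha_s\|_\infty<\varepsilon/4$. For $\alpha\in J$, the points $t=\alpha_s^{-1}(\alpha)$ and $\tilde t=\widetilde\alpha_s^{-1}(\alpha)$ then lie in the interior of $A$, and both inverses are ordinary $\mathcal C^1$ inverses. Moreover,
$$c\,|\tilde t-t|\le|\alpha_s(\tilde t)-\alpha_s(t)|=|\alpha_s(\tilde t)-\widetilde\alpha_s(\tilde t)|\le Ce_n.$$
Since $\lambda_s'$ and $f_s$ are Lipschitz on $A$,
$$\big|\widetilde{\mathrm{MV}}_s'(\alpha)-\mathrm{MV}_s'(\alpha)\big|=\Big|\frac{\lambda_s'(\tilde t)}{\widetilde f_s(\tilde t)}-\frac{\lambda_s'(t)}{f_s(t)}\Big|\le Ce_n.\qquad∎$$

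### B.2 Unbounded Densities

Let $\varepsilon<1/2$, and keep the notation $g,\tilde g$ of Appendix A.2, with $\eta=\eta_n$. The slope $g'$ may now vanish. However, $g$ is of class $\mathcal C^2$ on $J$, and it is strictly increasing because sets of positive probability have positive volume. By Lemma 2, there are a fixed nonempty open interval $I_0\subset I$ and constants $m,L>0$ such that, almost surely for large $n$,
$$g',\tilde g'\ge m\ \text{ on }I_0,\qquad|\tilde g'(\beta)-g'(\beta')|\le\eta+L|\beta-\beta'|\quad(\beta,\beta'\in J).\tag{10}$$
These conditions are symmetric in $g$ and $\tilde g$. We repeat the proof of Proposition 1 up to (6), and change only the bound on $v$.

Write $d=D(y)$. By (5), $\tilde g'>t/d$ somewhere in $(\alpha,z)$. By (10), $g'\ge t/d-\eta-Ld$ on $[z,z+v]$. Together with (6) and $v\le d$, this gives
$$vt\le d^2(2\eta+Ld).\tag{11}$$

To bound $t$ from below, fix $\beta_0<\dots<\beta_5$ in $I_0$ and define the translation invariant quantity
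$$W(x)=\max_{1\le i\le5}\big|x(\beta_i)-x(\beta_{i-1})-(\beta_i-\beta_{i-1})\big|.$$
Monotonicity and (10) give $|g(\beta)-g(\beta_i)|\ge c|\beta-\beta_i|$ for all $\beta\in J$. Hence $t\ge T_g(x)\ge cW(x)=cW(y)$, and (11) yields
$$\ell(y)\le C\,D(y)^2\big(\eta+D(y)\big)/W(y).$$
The mirror argument gives the same bound for $E_{-1}$.

The five increments $V(\beta_i)-V(\beta_{i-1})$ have the Dirichlet density $n!\prod_{i=1}^6z_i^{n_i}/n_i!$, where $z_6=1-z_1-\dots-z_5$. Here $\sum_in_i=n-5$, and every $n_i\ge cn$ for large $n$. This density is maximal at $z_i=n_i/(n-5)$, where it is $O(n^{5/2})$ by Stirling's formula. It follows that $\mathbb P\{\sqrt n\,W(V)\le r\}\le Cr^5$ for all $r>0$, so $\|1/W(V)\|_4\le C\sqrt n$.

Hölder's inequality and the tail bound in (2) now give $\|\ell(V)\|_2\le Cn^{-1/2}(\eta+n^{-1/2})$. By Lemma 1 and (4),
$$\Delta_n(g,\tilde g)\le C(\eta_n+n^{-1/2})=O(w_n).\qquad∎$$

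**Example 1** (The case $\varepsilon=1/2$). Let $Z$ have density proportional to $(1-(t-2)^2)^4$ on $[1,3]$, and let $K$ be symmetric. Take $\Lambda\in\mathcal C^2(\mathbb R)$ equal to $1$ on $(-\infty,1]$, to $0$ on $[3,\infty)$ and to $1/2-(t-2)^3$ near $2$, with $\Lambda'<0$ on $(1,3)\setminus\{2\}$. Put $X=\Lambda(Z)$, and let $s:[0,1]\to[1,3]$ be the inverse of $\Lambda$. Then $s(X)=Z$ and $\lambda_s=\Lambda$. So (A1) and (A2) hold, while $f$ is unbounded.

Let $N$ be centered Gaussian with variance $1/(4f_s(2)^2)$. Center the sample and bootstrap medians of the scores at $2$ and $\widetilde\alpha_s^{-1}(1/2)$ respectively, and multiply by $\sqrt n$. Both converge in law to $N$, because $V(1/2)$ is asymptotically normal and $e_n\to0$. So does $\xi_n=\sqrt n(\widetilde\alpha_s^{-1}(1/2)-2)$, by the central limit theorem for $\widetilde\alpha_s(2)$, whose mean is $1/2$.

With positive probability, a subsequence of $\xi_n$ therefore tends to some finite $\xi\ne0$. Along it, $n|r_n(1/2)|$ and $n|r_n^*(1/2)|$ have the limit laws of $|N|^3$ and $|(N+\xi)^3-\xi^3|$. These laws have different second moments, so (3) fails.
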